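# On What Relativistic Generators Minimize

Claude

*Autonomous unpublished manuscript*

## Abstract

The critic of a relativistic GAN estimates a divergence, but the generator is trained on a different, non-saturating objective. We ask whether this generator minimizes any divergence when the critic is optimal. For ordinary $f$-GANs, the answer is known to be yes. For relativistic GANs, we show that it is almost always no. Among real-analytic losses, the paired generator (RpGAN) minimizes a divergence for exactly three, up to scaling: the logistic, least-squares and exponential losses. Among those with $f''(0)\neq0$, the average generator (RaGAN) does so only for least squares. We give the four divergences in closed form. In all other cases, including the logistic RaGAN, training can cycle forever, arbitrarily close to the data, although the critic is optimal at every instant. The hinge RpGAN also cycles.

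## 1 Introduction

A generative adversarial network (GAN) (Goodfellow et al., 2014) trains a generator against a critic. Relativistic GANs (Jolicoeur-Martineau, 2018) apply a concave loss $f$ to differences of critic scores. The paired version (RpGAN) underlies R3GAN (Huang et al., 2024), and the average version (RaGAN) is used in ESRGAN (Wang et al., 2018).

Jolicoeur-Martineau (2019) proved that the optimal value of a relativistic critic is a divergence. However, the generators in that paper maximize the critic's objective with the roles of real and fake data exchanged. The divergence theorem therefore does not say what they minimize.

For ordinary GANs, this gap is closed. Arjovsky and Bottou (2017) found the function that the non-saturating logistic generator descends. Extending Poole et al. (2016), Shannon et al. (2020) showed that every non-saturating $f$-GAN descends some $f$-divergence, and Yi et al. (2023) treated general monotone generator losses. These results need the generator's reward at a point to depend only on the density ratio at that point, which fails in relativistic GANs. The landscape theorem of Sun et al. (2020) and the local convergence theorem of Huang et al. (2024) concern the zero-sum RpGAN game. To our knowledge, the question has not been raised for non-saturating relativistic GANs.

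We make four contributions:

1. We compute the divergence minimized by the logistic, least-squares and exponential RpGANs, and by the least-squares RaGAN.
2. We prove that RpGANs can cycle for every other analytic loss.
3. We prove that RaGANs can cycle for every other analytic loss with $f''(0)\ne0$.
4. We give an explicit cycle for the hinge RpGAN.

Our test is the classical link between cycles and non-integrable one-forms, known in consumer theory as Ville's axiom (Hurwicz and Richter, 1979). The work lies in solving the integrability condition for $f$. Other updates known not to be gradients include contrastive divergence (Sutskever and Tieleman, 2010) and, as fields on sample space, those of drifting models (Franz et al., 2026).

## 2 Background

We work on finite sample spaces. The real and fake distributions $\mathbb P,\mathbb Q$ are positive probability vectors $p,q$. A critic is an arbitrary vector $c$, with means $m_P=\sum p_ic_i$ and $m_Q=\sum q_ic_i$.

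### 2.1 Relativistic GANs

A *loss* is a concave function $f:\mathbb R\to\mathbb R$, bounded above, with $f(0)=0$ and $f'(0)>0$. This is the class of Jolicoeur-Martineau (2019). Examples are
$$f_S(z)=\log\frac{2}{1+e^{-z}},\quad f_{LS}(z)=2z-z^2,\quad f_{Hinge}(z)=\min(1,z),\quad f_{Exp}(z)=1-e^{-z}.$$
The critic maximizes $V$ and the generator maximizes $W$. In RpGANs,
$$V=\sum_{i,j}p_iq_jf(c_i-c_j),\qquad W=\sum_{i,j}p_iq_jf(c_j-c_i),$$
and the relativistic divergence is $\mathrm D_f^{Rp}=2\sup_cV$. In RaGANs,
$$V=\sum_i\big[p_if(c_i-m_Q)+q_if(m_P-c_i)\big],\qquad W=\sum_i\big[q_if(c_i-m_P)+p_if(m_Q-c_i)\big].$$
In both cases, $V$ is concave in $c$, and adding a constant to $c$ changes nothing.

### 2.2 The generator's update

The critic is held fixed during a generator step. Let $h_j=\partial W/\partial q_j$, evaluated at an optimal critic. A generator $\theta\mapsto q(\theta)$ then follows
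$$\dot\theta=\sum_jh_j\nabla_\theta q_j .$$
Thus, the training of all generators is described by a single one-form on the simplex,
$$\omega=\sum_jh_j\,dq_j .$$
A *rescaling* $\alpha f(\beta z)$ of the loss, with $\alpha,\beta>0$, only multiplies $\omega$ by $\alpha$.

## 3 Generator Divergences

**Definition 3.1.** The generator *minimizes* a divergence $\mathcal D$ if, for every sample space and every $\mathbb P$,
$$\omega=-\lambda\,d\mathcal D(\mathbb P,\cdot)$$
for some positive function $\lambda$. The generator *cycles* if there are a $\mathbb P$ and a smooth periodic family $q(\theta)$, $\theta\in\mathbb R$, along which optimal critics exist and $\omega(q'(\theta))$ is bounded below by a positive constant, whichever optimal critic is used.

In the first case, training is gradient descent on $\mathcal D$, up to a change of speed. In the second, training goes around a closed loop of distributions forever, so no function of $(\mathbb P,\mathbb Q)$ can be strictly decreasing along it.

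### 3.1 Main theorems

Let $\mathbb M=\frac12(\mathbb P+\mathbb Q)$ and $T=\frac12\sum_i (p_i-q_i)^2/(p_i+q_i)$.

**Theorem 3.1.** In each of the following cases, $\mathcal D$ is a divergence and the generator minimizes it.

| GAN | $\mathcal D(\mathbb P,\mathbb Q)$ | $\lambda$ |
|---|---|---|
| RpGAN, $f_S$ | $\mathrm{KL}(\mathbb Q\Vert\mathbb P)-\frac12\mathrm D^{Rp}_{f_S}(\mathbb P,\mathbb Q)$ | $1$ |
| RpGAN, $f_{Exp}$ | $\sum q_i^{3/2}p_i^{-1/2}-1$ | $\frac23\sum p_i^{3/2}q_i^{-1/2}$ |
| RpGAN, $f_{LS}$ | $4\,\mathrm{KL}(\mathbb P\Vert\mathbb M)-\log(1+T)$ | $2/(1+T)$ |
| RaGAN, $f_{LS}$ | $4\,\mathrm{KL}(\mathbb P\Vert\mathbb M)-\frac13\log(1+3T)$ | $8/(1+3T)$ |

The main result is that this list is complete.

**Theorem 3.2.** Let $f$ be a loss that is real-analytic and not affine near $0$, and let $\varepsilon>0$.

(a) The RpGAN generator cycles, unless $f$ agrees near $0$ with a rescaling of $f_S$, $f_{Exp}$ or $f_{LS}$.

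(b) If $f''(0)\ne0$, the RaGAN generator cycles, unless $f$ agrees near $0$ with a rescaling of $f_{LS}$.

In both cases, the cycle can be taken on four points, with $|q_j(\theta)/p_j-1|<\varepsilon$ for all $j$ and $\theta$.

By analytic continuation, we obtain the following.

**Corollary 3.1.** Let $f$ be a loss that is analytic on $\mathbb R$. The RpGAN generator minimizes a divergence if and only if $f$ is a rescaling of $f_S$, $f_{Exp}$ or $f_{LS}$. If $f''(0)\ne0$, the RaGAN generator does so if and only if $f$ is a rescaling of $f_{LS}$.

The hinge loss is affine near $0$ and needs a separate argument.

**Theorem 3.3.** The RpGAN generator with $f_{Hinge}$ cycles when $\mathbb P$ is uniform on four points.

Appendix A outlines the arguments, and Appendices B–E contain the proofs.

### 3.2 Interpretation

In the logistic RpGAN, the relativistic divergence enters with a minus sign, just as the Jensen–Shannon divergence does in Arjovsky and Bottou (2017). The divergence that is minimized stays within $\log2$ of the reverse KL divergence.

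The cycles differ from the oscillations studied by Mescheder et al. (2018), in which the critic lags behind the generator. Here the critic is already optimal and all expectations are exact. Neither more critic steps nor larger batches remove the obstruction.

## 4 Conclusion

Every loss gives the relativistic critic a divergence to estimate, but very few give the generator one to minimize. Among analytic losses, only least squares does so in both RpGANs and RaGANs.

Our cycles use generator families built for the purpose. They rule out a general descent principle, but they do not show how often cycling occurs with neural networks. We also leave open RaGANs with $f''(0)=0$, including the hinge loss, and the full classification of non-analytic losses.

## References

- M. Arjovsky and L. Bottou. Towards principled methods for training generative adversarial networks. ICLR, 2017.
- L. T. Franz, S. Hoffmann, T. Weiland, B. Schölkopf and G. Martius. Drifting fields are not conservative. arXiv:2604.06333, 2026.
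- H. Geiges. *An Introduction to Contact Topology*. Cambridge University Press, 2008.
- I. Goodfellow et al. Generative adversarial nets. NeurIPS, 2014.
- Y. Huang, A. Gokaslan, V. Kuleshov and J. Tompkin. The GAN is dead; long live the GAN! A modern GAN baseline. NeurIPS, 2024.
- L. Hurwicz and M. K. Richter. Ville axioms and consumer theory. *Econometrica* 47:603–620, 1979.
- A. Jolicoeur-Martineau. The relativistic discriminator: a key element missing from standard GAN. arXiv:1807.00734, 2018.
- A. Jolicoeur-Martineau. On relativistic $f$-divergences. arXiv:1901.02474, 2019.
- L. Mescheder, A. Geiger and S. Nowozin. Which training methods for GANs do actually converge? ICML, 2018.
- B. Poole, A. Alemi, J. Sohl-Dickstein and A. Angelova. Improved generator objectives for GANs. arXiv:1612.02780, 2016.
- M. Shannon et al. Non-saturating GAN training as divergence minimization. arXiv:2010.08029, 2020.
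- R. Sun, T. Fang and A. Schwing. Towards a better global loss landscape of GANs. NeurIPS, 2020.
- I. Sutskever and T. Tieleman. On the convergence properties of contrastive divergence. AISTATS, 2010.
- K. Uematsu and Y. Lee. On theoretically optimal ranking functions in bipartite ranking. *JASA* 112, 2017.
- X. Wang et al. ESRGAN: Enhanced super-resolution generative adversarial networks. ECCV Workshops, 2018.
- M. Yi, Z. Zhu and S. Liu. MonoFlow: Rethinking divergence GANs via the perspective of Wasserstein gradient flows. ICML, 2023.

# Appendices

Throughout, $u(x)=f'(x)$ and $v(x)=u(-x)$. For functions of one variable, we write $(F\wedge G)(x,y)=F(x)G(y)-F(y)G(x)$.

## A Sketch of the proofs

On four points, the simplex has dimension three, so the following classical fact applies.

**Lemma A.1.** If a smooth one-form on a three-manifold has $\omega\wedge d\omega\ne0$ at a point, then every neighborhood of that point contains a smooth closed curve on which $\omega$ is positive.

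*Proof.* Darboux's theorem (Geiges, 2008, Theorem 2.5.1) gives coordinates centered at the point in which $\omega=dz+x\,dy$. On the curve $(x,y,z)=(\rho\cos\theta,\rho\sin\theta,-\frac14\rho^2\sin2\theta)$, we have $\omega=\frac12\rho^2d\theta$. ∎

To prove Theorem 3.2, we may therefore assume that $\omega\wedge d\omega=0$ whenever all the ratios $q_j/p_j$ are close to $1$, and we must identify $f$.

For RpGANs, we use the critic as a coordinate. The condition is then rational in $p$, so it persists for negative masses. With negative masses, two points can share a critic value while having different density ratios. The form $\omega$ must vanish on the surface where this happens, and this forces $f$ to be quadratic. The argument fails only when $\log(v/u)$ is linear, and that case gives $f_S$ and $f_{Exp}$.

For RaGANs, we let three of the four masses tend to zero. This gives equations for the Taylor coefficients of $f$, and they have only one real solution.

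## B Proving the four formulas

We prove Theorem 3.1. By concavity, a critic is optimal exactly when $\nabla_cV=0$. For RpGANs, this reads
$$F_i:=p_i\sum_jq_ju(c_i-c_j)-q_i\sum_jp_ju(c_j-c_i)=0,\tag{1}$$
and $h_j=\sum_ip_if(c_j-c_i)$. For RaGANs, the condition and the gradient are
$$p_i\big[u(c_i-m_Q)+\alpha_Q\big]=q_i\big[u(m_P-c_i)+\alpha_P\big],\qquad h_j=f(c_j-m_P)+\beta c_j,\tag{2}$$
where
$$\alpha_P=\sum p_ju(c_j-m_Q),\qquad\alpha_Q=\sum q_ju(m_P-c_j),\qquad\beta=\sum p_ju(m_Q-c_j).$$
Terms of $h_j$ that do not depend on $j$ can be dropped, since $\sum dq_j=0$.

**#1 Logistic loss.** The critic $c_i=\log(p_i/q_i)$ solves (1). Since $f_S(-z)=f_S(z)-z$, we have $W=V-m_P+m_Q$. As $\nabla_cV=0$,
$$\omega=\tfrac12d\mathrm D^{Rp}_{f_S}+\sum c_jdq_j=-d\mathcal D.$$
Clearly, $\mathcal D(\mathbb P,\mathbb P)=0$. Let $q\ne p$. At $p+t(q-p)$ with $t>0$, the value $h_j$ is a strictly decreasing function of $q_j/p_j$. Hence $\omega(q-p)=\operatorname{Cov}_{\mathbb P}(h,q/p)<0$. Integrating over $t$ gives $\mathcal D(\mathbb P,\mathbb Q)>0$.

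**#2 Exponential loss.** The critic $c_i=\frac12\log(p_i/q_i)$ solves (1), so
$$h_j=1-\sqrt{q_j/p_j}\,\sum_ip_i^{3/2}q_i^{-1/2}.$$
This gives the formula, and $\mathcal D$ is a divergence by Jensen's inequality.

**#3 Least squares.** Let $s_i=(p_i-q_i)/(p_i+q_i)$. Then $\sum p_is_i=T=-\sum q_is_i$, and
$$dT=-\sum\big(s_j+\tfrac12s_j^2\big)dq_j,\qquad d\,\mathrm{KL}(\mathbb P\Vert\mathbb M)=-\tfrac12\sum s_jdq_j.$$

- For RpGANs, $c=\kappa s$ solves (1) with $\kappa=1/(1+T)$, and $h_j=\kappa(4-2\kappa)s_j-\kappa^2s_j^2$.
- For RaGANs, $c=\kappa s$ solves (2) with $\kappa=2/(1+3T)$, and $h_j=\kappa(8-2\kappa)s_j-\kappa^2s_j^2$.

Both formulas follow by substitution. Finally,
$$4\,\mathrm{KL}(\mathbb P\Vert\mathbb M)=4\,\mathbb E_{\mathbb M}[(1+s)\log(1+s)-s]\ge\mathbb E_{\mathbb M}s^2=T.$$
Thus both functions $\mathcal D$ are positive when $T>0$, and they vanish when $T=0$. ∎

## C Cycles in RpGANs

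We prove Theorem 3.2(a). Assume that there is no cycle of the stated kind on $\{0,1,2,3\}$. Rescale so that $u(0)=1$. Let $I$ be a small symmetric open interval such that, on $2I$, the function $u$ is analytic and positive, and $u'<0$ except possibly at $0$. Define
$$S(a,b)=u(a-b)-u(a)v(b),\qquad\varrho(a,b)=\frac{S(b,a)}{S(a,b)},$$
$$\eta(a,x)=f(x-a)-f(-a)-u(a)f(x),$$
$$N(a)=u(a)\,\partial_1S(0,a)-v(a)\,\partial_2S(a,0).$$
With $\ell=\log(v/u)$, direct differentiation gives $N=-uv\,(\ell'-\ell'(0))$.

**Lemma C.1.** Let $p\in\mathbb R^4$ be arbitrary and fix $c_0=0$. Consider the open set of $(c_1,c_2,c_3)\in I^3$ for which (1) and $\sum q_j=1$ have a unique solution $q\in\mathbb R^4$. On this set, $\omega\wedge d\omega=0$.

*Proof.* Since $\sum F_i=0$, these are four linear equations in $q$. Their determinant $Z$ is a polynomial in $p$.

Suppose that $p$ is a positive probability vector. Then (1) is the stationarity equation of the Markov chain that jumps from $j$ to $i$ at rate $p_iu(c_i-c_j)>0$. Thus $Z\neq0$ and $q$ is positive. By (1), $|q_j/p_j-1|<\varepsilon$ if $I$ is small. Since $f$ is strictly concave on $2I$, the critic $c$ is the only optimal one, up to a constant. Lemma A.1 now gives $\omega\wedge d\omega=0$.

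By homogeneity, the same holds for all positive $p$. For fixed $c$, the coefficient of $\omega\wedge d\omega$ is a polynomial in $p$ divided by a power of $Z$. It therefore vanishes whenever $Z\ne0$. ∎

**Lemma C.2.** If $N\not\equiv0$, then for all $a,b\in I$ with $S(a,b)\neq0$,
$$\big[\eta(a,b)(1-v(a))-\eta(a,a)(1-v(b))\big]\,\partial_b\varrho=\eta(a,a)\Big[\frac{v'(a)}{u'(a)}u'(b)-\varrho\,v'(b)\Big].\tag{3}$$

*Proof.* By continuity, it suffices to treat a point $(a_*,b_*)$ with $N(a_*)S(a_*,b_*)\ne0$. In particular, $a_*\neq0$. For a small $\delta>0$, fix
$$p_1=1,\qquad p_2=\delta,\qquad p_0=p_3=\bar p/2,\qquad\text{where }\bar p=-u(a_*)-\delta u(b_*).$$
Write $c=(0,a,b,t)$, $\bar q=q_0+q_3$ and $y=q_3-q_0$. Let
$$\mathsf P(x)=\sum p_ju(c_j-x),\qquad\mathsf Q(x)=\sum q_ju(x-c_j),\qquad h(x)=\sum p_jf(x-c_j).$$
Then $F_i=p_i\mathsf Q(c_i)-q_i\mathsf P(c_i)$ and $h_j=h(c_j)$. Let $\Sigma$ be the set of pairs $(c,q)$ that satisfy (1) and $\sum q_j=1$.

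**#1 Coordinates on $\Sigma$.** When $t=0$, we have
$$\mathsf Q(x)=u(x)\mathsf Q(0)+q_1S(x,a)+q_2S(x,b),\qquad\mathsf P(x)=v(x)\mathsf P(0)+S(a,x)+\delta S(b,x).\tag{4}$$
If also $y\ne0$, then $(F_0,F_3)$ is an invertible linear transform of $(\mathsf P(0),\mathsf Q(0))$. So, at $t=0$, the equations of $\Sigma$ are an invertible transform of
$$\begin{aligned}u(a)+\delta u(b)&=-\bar p,&\qquad \bar q&=-q_1v(a)-q_2v(b),\\ q_2&=\delta\varrho\,q_1,& 1&=q_1(1-v(a))+q_2(1-v(b)).\end{aligned}\tag{5}$$
For small $\delta$, this system has a solution with $(a,b)=(a_*,b_*)$, at which its Jacobian in $(a,\bar q,q_1,q_2)$ is invertible. Near this solution with $y=1$, the set $\Sigma$ is therefore a manifold with coordinates $(b,y,t)$. At $t=0$, the functions $a,\bar q,q_1,q_2$ do not depend on $y$.

**#2 Proof that $\omega\wedge d\omega=0$ at $t=0$.** On $\Sigma$,
$$0=F_3-F_0=\tfrac{\bar p}2[\mathsf Q(t)-\mathsf Q(0)]-\tfrac{\bar q+y}2[\mathsf P(t)-\mathsf P(0)]-y\,\mathsf P(0).$$
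Hence
$$\mathsf P(0)=\frac t2\Big[\frac Ly-\mathsf P'(0)\Big]_{t=0}+O(t^2),\qquad L=\bar p\,\mathsf Q'(0)-\bar q\,\mathsf P'(0),$$
with a smooth remainder. At $t=0$, neither $L$ nor $\mathsf P'(0)$ depends on $y$. By (4) and (5), $L\to-N(a)/(1-v(a))$ as $\delta\to0$, so $L\ne0$ for small $\delta$.

We also have $\mathsf P(0)=p_0+u(a)+\delta u(b)+p_3u(t)$. Differentiating both expressions in $y$ gives
$$u'(a)\,\partial_ya=-\frac{tL}{2y^2}+O(t^2).$$
Thus the projection $(c,q)\mapsto c$ is a local diffeomorphism on $\Sigma$ for small $t\ne0$. Its fibers are affine spaces, so the fibers through these points are single points. Lemma C.1 applies there, and the claim follows by continuity.

**#3 Proof that $\omega(\partial_b)=0$ at $t=0$.** At $t=0$, the vector $\partial_y$ leaves $c$ fixed and moves mass from point $0$ to point $3$. Since $h_0=h_3$, we have $\omega(\partial_y)=0$. From $d\omega=\sum dh_j\wedge dq_j$, we get
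$$\iota_{\partial_y}d\omega=-\tfrac12d(h_3-h_0)=-\tfrac12h'(0)\,dt.$$
Contracting $\omega\wedge d\omega=0$ with $\partial_y$ gives $h'(0)\,\omega\wedge dt=0$. As $\delta\to0$, we have $h'(0)\to v(a)-u(a)\ne0$. Therefore $\omega(\partial_b)=0$ for small $\delta$.

**#4 Expansion in $\delta$.** From (5), $\partial_ba=-\delta u'(b)/u'(a)$ and $q_1=1/(1-v(a))+O(\delta)$. Furthermore,
$$\partial_bq_2=\delta q_1\partial_b\varrho+O(\delta^2),$$
$$\partial_bq_1=-\delta q_1^2\Big[\frac{v'(a)}{u'(a)}u'(b)+(1-v(b))\partial_b\varrho-\varrho v'(b)\Big]+O(\delta^2).$$
We also have $h(x)-h(0)=\eta(a,x)+O(\delta)$. The term of order $\delta$ in
$$0=\omega(\partial_b)=(h_1-h_0)\partial_bq_1+(h_2-h_0)\partial_bq_2$$
gives (3). ∎

**Lemma C.3.** If $N\not\equiv0$, then $f$ agrees near $0$ with a rescaling of $f_{LS}$.

*Proof.* **#1 Proof that $u'(0)\neq0$.** Otherwise, monotonicity gives $u=1-\gamma x^n+O(x^{n+1})$ with $\gamma>0$ and $n\ge3$ odd. The leading form of $S$ is then
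$$-\gamma[(a-b)^n-a^n+b^n].$$
It is antisymmetric, and it is nonzero on $b=-a\ne0$. Along that line, $\varrho=-1+O(a)$ and $\partial_b\varrho=O(1)$. Also, $\eta(a,-a)=O(a^{n+1})$ and $\eta(a,a)\sim\gamma\frac{n+3}{n+1}a^{n+1}$.

So the left side of (3) is $O(a^{2n+1})$, while the right side is asymptotic to $2n\gamma^2\frac{n+3}{n+1}a^{2n}$. This is a contradiction.

**#2 Solving (3).** Rescale so that $u'(0)=-1$, and let $k=u+u'$. The function $S$ vanishes on both axes, with
$$\partial_2S(x,0)=-k(x),\qquad\partial_1S(0,x)=k(-x).$$
Since $N\not\equiv0$, we have $k\not\equiv0$. For small $x\ne0$, the function $\varrho$ therefore extends analytically to $(0,x)$ and $(x,0)$, with
$$\varrho(0,x)=\frac1{\varrho(x,0)}=\varrho_0(x):=-\frac{k(x)}{k(-x)}.$$
Moreover, $\eta(a,a)\sim2a^2$ and $\eta(a,x)=a\,(f-u+1)(x)+O(a^2)$.

Letting $b\to0$ in (3) gives $\varrho_0=-u'/v'$. Dividing (3) by $a^2$ and letting $a\to0$ then gives
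$$(f-u-2v+3)\,\varrho_0'=2(u'+\varrho_0v')=0.$$
By analyticity, one of the two factors on the left vanishes identically. If it is the first, then $u-u'-2v'=0$. Adding this equation at $x$ and at $-x$ gives $k(x)+k(-x)=0$, so $\varrho_0=1$.

Thus $\varrho_0$ is constant in either case, and it equals $-u'(0)/v'(0)=1$. Hence $u'+v'=0$ and $u+v=2$. It follows that $0=k(x)+k(-x)=2+2u'(x)$, so $u=1-x$. ∎

**Lemma C.4.** If $N\equiv0$, then $f$ agrees near $0$ with a rescaling of $f_S$ or $f_{Exp}$.

*Proof.* Here $\ell$ is linear with positive slope, so we may rescale to have $v=e^xu$. Then $c_j=\log(p_j/q_j)$ solves (1), a fact familiar from bipartite ranking (Uematsu and Lee, 2017). Differentiating $h_j$ gives
$$d\omega=\sum_{i<j}A(c_i,c_j)\,dq_i\wedge dq_j,\qquad A(x,y)=e^xu(y-x)-e^yu(x-y).$$

Eliminate $dq_0$ from $\omega\wedge d\omega=0$, and let $p_1,p_2,p_3\to0$ with $c_1,c_2,c_3$ small and fixed. Then $c_0\to0$ and $h_j\to f(c_j)$, so
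$$\sum_{\rm cyclic}f(c_1)\big[A(c_2,c_3)+A(0,c_2)-A(0,c_3)\big]=0.$$
Differentiate once in each variable and set $c_3=0$. With $B=\partial_x\partial_yA$ and $g=B(\cdot,0)$, we obtain $B=g\wedge u$.

*Case 1: $B\equiv0$.* Then $A(x,y)=\alpha(x)-\alpha(y)$ for some function $\alpha$. We also have
$$A(x,y)=e^yu(x-y)\big(e^{2(x-y)}-1\big).$$
Differentiating at $x=y$ gives $\alpha'=2e^x$. Hence $u(z)=2/(1+e^z)$, so $f=2f_S$.

*Case 2: $B\not\equiv0$.* Since $A(x+t,y+t)=e^tA(x,y)$, we have
$$g'\wedge u+g\wedge u'=g\wedge u\ne0.$$
Wedging with $g$ and with $u$ shows that differentiation preserves the plane spanned by $g$ and $u$. The identity then says that its trace on this plane is $1$. By Cayley–Hamilton, $u''-u'+\gamma u=0$ for some constant $\gamma$.

The function $\rho=e^{x/2}u$ is even and satisfies $\rho''-2\rho'+(\frac34+\gamma)\rho=0$. The odd part of this equation gives $\rho'=0$. So $u=e^{-x/2}$, which is a rescaled exponential loss. ∎

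Lemmas C.3 and C.4 prove Theorem 3.2(a).

## D Cycles in RaGANs

We prove Theorem 3.2(b). Assume that there is no cycle of the stated kind, and rescale so that $u(0)=1$ and $u'(0)=-1$. Near $0$, define
$$r=\frac{1+u}{1+v},\qquad\tau=-\frac r{r'},\qquad H(x)=f(x)+x.$$

**#1 Three small masses.** For $i=1,2,3$, let $p_i=\delta$ and $q_i=\delta r_i$, where $r_i=r(x_i)$ and $x_i$ is small. Put the remaining mass at point $0$, and fix $c_0=0$. With $z_i=c_i-m_P$ and $\Delta=m_P-m_Q$, equation (2) becomes
$$u(z_i+\Delta)+\alpha_Q=r_i\,[v(z_i)+\alpha_P],\qquad h_i=f(z_i)+\beta z_i,\tag{6}$$
after dropping a term common to all the $h_i$.

At $\delta=0$, the solution is $c_i=x_i$. Since $r'(0)\ne0$, the implicit function theorem extends it analytically to small $\delta$. By strict concavity near $0$, it is the only optimal critic.

To first order, $(\Delta,\alpha_P,\alpha_Q,\beta)=(0,1,1,1)+\delta\sum_j\phi(x_j)$, where
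$$\phi=\big((1-r)x,\quad u-1+rx,\quad 1+u-2r-x,\quad v-1-rx\big).$$
Linearizing (6), and using $u'-rv'=(1+v)r'$, gives
$$h_i-h_0=H(x_i)+\delta\sum_j\Phi(x_i,x_j)+O(\delta^2).$$
Here, up to a function of $y$ alone,
$$\Phi(x,y)=\tau(x)\big[u'(x)\phi_1(y)-r(x)\phi_2(y)+\phi_3(y)\big]+x\,\phi_4(y).$$
Let $K=\partial_y\Phi/r'(y)$ and $A(x,y)=K(x,y)-K(y,x)$. We have $\omega=\delta\sum_i(h_i-h_0)\,dr_i$. By Lemma A.1, $\omega\wedge d\omega=0$, and the term of order $\delta^3$ gives
$$\sum_{\rm cyclic}H(x_1)A(x_2,x_3)=0.\tag{7}$$
We will use only the monomials of (7) that contain all three variables. We may therefore drop the terms of $A$ that depend on a single variable. Differentiating $\phi$ and regrouping gives
$$A=(\tau-\tau u')\wedge\Big(\frac\tau r-\tau\Big)+\Big(\tau+\frac{\tau u'}r\Big)\wedge(\tau-r\tau)+\Big(\frac{\tau v'}r-\tau u'-\tau-r\tau\Big)\wedge x.$$

**#2 Taylor coefficients.** Use the coordinate $\sigma=(1-r)/(1+r)$, which is odd in $x$. Write $x=2X(\sigma)$, $Y=X'$ and $M(\sigma)=(2+u+v)/4$. Then
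$$1+u=2(1-\sigma)M,\qquad1+v=2(1+\sigma)M,\qquad\tau=(1-\sigma^2)Y.$$
With $n=(1+\sigma)M-(1-\sigma^2)M'$, we have $\tau u'=-(1-\sigma)n$. Substitution gives
$$\tfrac14A=E_1\wedge\sigma Y+n\wedge\sigma^2Y+E_2\wedge X,\qquad\tfrac14\,\frac{dH}{d\sigma}=(1-\sigma)MY,$$
where
$$E_1=(1-\sigma^2)Y-\sigma n,\qquad E_2=(1+\sigma)(M+2\sigma M')-(1-\sigma)Y.$$

Let $A_{ij}$ and $H_i$ be the Taylor coefficients of $A/4$ and $H/4$ in this coordinate. Since $H_1=1$, equation (7) gives
$$A_{ij}=H_iA_{1j}-H_jA_{1i}\qquad(i,j\ge2).\tag{8}$$
Both $Y$ and $M$ are even. Write
$$Y=1+a\sigma^2+b\sigma^4+e\sigma^6+\cdots,\qquad M=1+\mu\sigma^2+\nu\sigma^4+\xi\sigma^6+\cdots,$$
and let $\Theta=b+a\mu+\nu$. The coefficients that we need are as follows.

| | $E_1$ | $n$ | $E_2$ | $H/4$ |
|---|---|---|---|---|
| $\sigma$ | $-1$ | $1-2\mu$ | $2$ | $1$ |
| $\sigma^2$ | $a-2+2\mu$ | $\mu$ | $5\mu-a$ | $-1/2$ |
| $\sigma^3$ | $-\mu$ | $3\mu-4\nu$ | $5\mu+a$ | $(a+\mu)/3$ |
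| $\sigma^4$ | $b-a-3\mu+4\nu$ | $\nu$ | $9\nu-b$ | $-(a+\mu)/4$ |
| $\sigma^5$ | $-\nu$ | $5\nu-6\xi$ | $9\nu+b$ | $\Theta/5$ |
| $\sigma^6$ | $e-b-5\nu+6\xi$ | $\xi$ | $13\xi-e$ | $-\Theta/6$ |

For $(i,j)=(2,3),(2,4),(3,4),(3,5)$, equation (8) reads
$$12\nu=5a+12\mu-2a^2-2a\mu+9\mu^2,\tag{9}$$
$$30\nu=a+3\mu+9\mu(a+\mu),\tag{10}$$
$$2ab=2a^2+17a\mu+2a\mu(a+\mu)+(13\mu-20a)\nu,\tag{11}$$
$$(a-2\mu)b+(3a+14\mu)\nu-2a\mu(a+3\mu)=0.\tag{12}$$
For $(2,5)$ and $(2,6)$, it reads
$$30\xi=(14-4a-15\mu)b+45\nu-3(1-3\mu)\Theta,\qquad21\xi=2b+5\nu-(1-3\mu)\Theta.$$
Eliminating $\xi$ gives
$$(67-28a-72\mu)b+(254+33\mu)\nu-11a\mu(1-3\mu)=0.\tag{13}$$

**#3 Proof that $a=\mu=\nu=0$.** Equations (9) and (10) give
$$10a^2+28a\mu-27\mu^2=23a+54\mu.$$
Suppose that $a\ne0$. Let $t=\mu/a$ and $D=10+28t-27t^2$, so that $aD=23+54t$. The polynomials $D$ and $23+54t$ have no common root, so $D\ne0$. Using (10) and (11),
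$$a=\frac{23+54t}D,\qquad\frac{30\nu}a=1+3t+9at(1+t),$$
$$\frac{60b}a=40+463t+39t^2+at(1+t)(117t-120).$$
The left sides of (12) and (13) become $a^2R_1/(12D)$ and $aR_2/(12D^2)$, where
$$R_1=92+260t-619t^2-3268t^3+6873t^4-2106t^5,$$
$$\begin{aligned}R_2={}&\big(12240+182552t+430612t^2-1831546t^3\big)\\&-t^4\big(3101601-7935084t+5998941t^2\big).\end{aligned}$$

For $t\ge1$, we have $R_2<0$. Indeed, the first bracket is negative, and the second has negative discriminant.

For $t\le1$, we use the identity
$$16R_1=(1-2t)^2\big(859+8102t+19068t^2-8424t^3\big)+613-506t.$$
The cubic is positive on $[-\frac1{10},1]$, as one sees by grouping its terms in pairs. For $t\le-\frac1{10}$, it is at least $859+8102t+19910t^2$, which has negative discriminant. So $R_1>0$ for $t\le1$.

Thus (12) and (13) cannot both hold, and so $a=0$. Equations (9) and (10) now leave $(\mu,\nu)=(0,0)$ or $(-2,1)$. Equation (11) excludes the second pair.

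**#4 Higher coefficients.** Suppose that, for some $k\ge3$,
$$Y=1+y_k\sigma^{2k-2}+\cdots,\qquad M=1+m_k\sigma^{2k}+\cdots.$$
By #3, this holds for $k=3$. Equation (8) at $(2,2k-1)$ and $(2,2k)$ gives
$$2k\,m_k=\Big(3-\frac4{2k-1}\Big)y_k,\qquad(6k+3)\,m_k=\Big(2-\frac3k\Big)y_k.$$
If $y_k\ne0$, the first equation gives $m_k/y_k>1/k$ and the second gives $m_k/y_k<1/k$. Hence $y_k=m_k=0$.

By induction and analyticity, $Y=M=1$. Thus $x=2\sigma$ and $u=1-x$, so $f=\frac12f_{LS}$ near $0$. ∎

## E Cycles with the hinge loss

We prove Theorem 3.3. Let $p$ be uniform on $\{1,2,3,4\}$, and let $q$ be close to $q^*=(1,7,10,12)/30$.

**#1 The optimal critics.** Define weights $w_{ij}=1$ for $i\ge j$, together with $w_{34}=1$, $w_{14}=0$ and
$$w_{13}=\Big(\frac1{q_3}-3\Big)_+,\quad w_{23}=\min\Big(1,\frac1{q_3}-2\Big),\quad w_{24}=\frac1{q_4}-2,\quad w_{12}=\frac{3q_1-q_3w_{13}}{q_2}.$$
These weights lie in $[0,1]$, with $w_{12},w_{24}\in(0,1)$. They satisfy $\sum_jq_jw_{ij}=q_i\sum_jw_{ji}$ for every $i$. Hence the right side of
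$$V\le\tfrac14\sum_{i,j}q_j\big[1-w_{ij}+w_{ij}(c_i-c_j)\big]$$
does not depend on $c$. Equality holds exactly when $c_i-c_j\le1$ whenever $w_{ij}>0$, and $c_i-c_j\ge1$ whenever $w_{ij}<1$.

Up to a constant, the optimal critics are therefore $c=(2,1,\vartheta,0)$, where:

- $\vartheta=1$ if $q_3<\frac13$;
- $\vartheta=0$ if $q_3>\frac13$;
- $\vartheta\in[0,1]$ is arbitrary if $q_3=\frac13$.

**#2 The cycle.** Up to a constant, $h=(\frac32+\frac\vartheta4,1,\vartheta,0)$. Let $\beta=\frac18q_1+\frac12q_3$ and $\alpha=\frac32q_1+q_2+\beta$. Then $(\alpha,\beta,q_3)$ are affine coordinates on the simplex, and
$$\omega=d\alpha+(2\vartheta-1)\,d\beta.$$
For a small $\rho>0$, take the ellipse-like loop
$$\alpha=\alpha(q^*)-\tfrac\rho4\sin2\theta,\qquad\beta=\beta(q^*)+\rho\sin\theta,\qquad q_3=\tfrac13-\rho\cos\theta.$$
For every optimal critic,
$$\omega(q'(\theta))=\rho\big(|\cos\theta|-\tfrac12\cos2\theta\big)=\rho\big(\tfrac12+|\cos\theta|-\cos^2\theta\big)\ge\tfrac\rho2 .$$
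Thus the generator cycles. ∎
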